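# Unbiased Robust Bellman Operators for Large State Spaces: A Characterization of the Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which uncertainty sets allow the robust Bellman operator to be estimated without bias from a few simulator draws. The double-sampling sets of Zhou et al. (2023) were designed to have this property. We characterize it among law-invariant sets, the only sets accessible from the values of sampled successors. Up to an arbitrarily small enlargement, a set has an unbiased estimator whose variance and expected number of draws are independent of the state space if and only if it raises no event of nominal probability $u$ above $O(\sqrt u)$. The class contains the $\chi^2$ and CVaR sets and excludes KL balls. Our estimator uses two draws on average and has variance $O(\log^2(1/\eta))$ for an enlargement of size $\eta$, which is optimal in the worst case. For $\chi^2$ balls, both the enlargement and a data-dependent number of draws are necessary. We give the corresponding characterization for every finite moment, and apply the estimator to robust linear temporal difference learning.

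## 1 Introduction

A reinforcement learning (RL) policy trained in a simulator must cope with dynamics that the simulator gets slightly wrong. The robust Markov decision process (RMDP) [2, 3] accounts for this by placing an uncertainty set around each nominal transition and optimizing the worst-case value. The learner still has to work from nominal samples alone.

In ordinary RL, one sampled successor gives an unbiased estimate of the Bellman operator. Temporal difference methods rely on this in large state spaces, where a state is rarely seen twice: noise averages out across states, while bias does not. The robust Bellman operator is nonlinear in the nominal transition, so it generally has no such estimate.

One line of work keeps the standard divergence balls and removes the bias by multilevel Monte Carlo [5, 6]. Each of the resulting estimators gives something up. Some use infinitely many draws in expectation [7, 9]. One restricts the radius in terms of the smallest transition probability [8]. Others truncate the levels and remain biased [10, 11, 12].

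Zhou et al. [1] instead change the uncertainty set. In their double-sampling (DS) set, the adversary reweights $m$ sampled successors, so an unbiased estimator exists by construction. Such an adversary cannot multiply any probability by more than $m$, and so no DS set contains a $\chi^2$ ball on all state spaces. This leaves the underlying design question open: *which uncertainty sets have an unbiased empirical robust Bellman operator whose cost does not depend on the state space?*

**Summary of Contributions:** $(i).$ We answer this question for estimators that use the values of sampled successors (Section 3.1). An estimator with bounded $k$-th moment and bounded expected number of draws requires $q(A)=O(p(A)^{1-1/k})$ for every admissible $q$, nominal $p$ and event $A$. For $k<2$ this condition is also sufficient. For $k\ge2$ it is sufficient after an arbitrarily small enlargement. At $k=2$ it describes exactly the sets that can be estimated at a uniform root-$n$ rate by any method, biased or not.

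$(ii).$ We show that the enlargement cannot be avoided (Section 3.2). The exact $\chi^2$ and CVaR sets have no unbiased estimator with bounded variance and bounded expected cost, even on two states. For an enlargement of size $\eta$, the worst-case product of second moment and expected cost is $\Theta(\log^2(1/\eta))$. No estimator that fixes its sample size before seeing the draws can handle a set containing a $\chi^2$ ball.

$(iii).$ We construct one estimator, threshold sampling, that attains the characterization with two draws on average (Section 4). It gives a robust linear critic for enlarged $\chi^2$ balls with mean-squared error $O(1/t)$ and no learned dual variables (Section 5).

Proofs are in Appendices A–E. Appendix F compares the results with earlier work and credits the techniques we use.

## 2 Preliminaries

**Notations:** $\Delta_{\mathcal S}$ is the probability simplex on a finite set $\mathcal S$, and $\|Y\|_k=(\mathbb E|Y|^k)^{1/k}$. For a moment order $k\in[1,\infty)$ we write $\beta=1-1/k$. Constants $C$ may change between lines and depend only on $k$ unless stated otherwise.

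**Robust MDP:** An *uncertainty model* $\mathcal U$ assigns a nonempty compact convex set $\mathcal U(p)\subseteq\Delta_{\mathcal S}$ to every finite $\mathcal S$ and every $p\in\Delta_{\mathcal S}$. Together with a nominal kernel $p^\circ$, rewards $r\in[0,1]$ and a discount factor $\gamma$, it defines an $(s,a)$-rectangular RMDP with Bellman operator
$$(\mathcal T^\pi V)(s)=\mathbb E_{a\sim\pi(\cdot|s)}\Big[r(s,a)+\gamma\min_{q\in\mathcal U(p^\circ_{s,a})}q^\top V\Big].$$

Given known bounds $V_{\min}\le V\le V_{\max}$, define the loss $X=(V_{\max}-V)/(V_{\max}-V_{\min})\in[0,1]$. The minimum above equals $V_{\max}-(V_{\max}-V_{\min})\Phi$, where
$$\Phi=\max_{q\in\mathcal U(p)}q^\top X.$$
It therefore suffices to estimate $\Phi$.

An *estimator* observes the losses $X_1,X_2,\dots$ of independent draws from $p$. It may use its own randomness, stops after $N$ draws, and returns a number $Y$.

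**Definition 1.** $\mathcal U$ is *$k$-estimable* if there are an estimator and finite constants $M,\bar n$ such that, for all $\mathcal S$, $p$ and $X\in[0,1]^{\mathcal S}$,
$$\mathbb EY=\Phi,\qquad \|Y\|_k\le M,\qquad \mathbb EN\le\bar n .$$

An estimable model is necessarily *law-invariant*, meaning that $\Phi$ depends only on the distribution of $X$ under $p$. We assume law invariance from now on. It holds for DS sets, for the CVaR set $\{q:q\le p/\alpha\}$, and for $f$-divergence balls restricted to the support of $p$.

A *distortion* is a concave nondecreasing function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. Let $F(x)=p(X>x)$ be the tail function of the loss. By Kusuoka's representation (Lemma 4), there is a family $\mathcal M$ of probability measures on $(0,1]$ such that
$$\Phi(F)=\sup_{\mu\in\mathcal M}\int_0^1g_\mu(F(x))\,dx,\qquad g_\mu(u)=\int\min\{u/v,1\}\,\mu(dv).\tag{1}$$
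We use (1) to define $\Phi(F)$ for all step functions $F:[0,1]\to[0,1]$, monotone or not.

## 3 Uncertainty Sets with Unbiased Bellman Operators

### 3.1 The Characterization

Let $g_{\mathcal U}(u)=\sup_\mu g_\mu(u)$. This is the largest probability that the adversary can give to an event of nominal probability $u$. Define the *tail constant*
$$\tau_k(\mathcal U)=\sup_{0<u\le1}\frac{g_{\mathcal U}(u)}{u^{1-1/k}}\ \ge 1 .$$

**Definition 2.** For $\eta\in[0,1]$, a model $\mathcal U'$ is an *$\eta$-enlargement* of $\mathcal U$ if, for all $p$,
$$\mathcal U(p)\subseteq\mathcal U'(p)\subseteq\overline{\mathrm{conv}}\bigcup_{p'\in\Delta_{\mathcal S}:\ p'\le(1+\eta)p}\mathcal U(p').$$

An enlargement keeps every perturbation in $\mathcal U$. It adds only those that arise from distrusting the nominal probabilities by a factor $1+\eta$.

For the $\chi^2$ ball of radius $\delta$, every $q\in\mathcal U(p')$ satisfies $\sum q^2/p\le(1+\eta)\sum q^2/p'\le(1+\eta)(1+\delta)$. An $\eta$-enlargement therefore lies between the balls of radii $\delta$ and $\delta+\eta(1+\delta)$. The robust value of every policy lies between its values for these two balls.

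**Theorem 1 (Characterization).** *Let $\mathcal U$ be law-invariant, $k\in[1,\infty)$ and $\tau=\tau_k(\mathcal U)$.*

*(a) If a $k$-estimable model with constants $M,\bar n$ contains $\mathcal U$, then $\tau\le2M\bar n^{\beta}$.*

*(b) If $\tau<\infty$ and $k<2$, then $\mathcal U$ itself is $k$-estimable with $\bar n=2$ and $M\le C\tau$.*

*(c) If $\tau<\infty$ and $k\ge2$, then for every $\eta\in(0,1]$ some $\eta$-enlargement of $\mathcal U$ is $k$-estimable with $\bar n=2$ and*
$$M\le\begin{cases}C\tau\log(2/\eta),&k=2,\\ C\tau\eta^{-3},&k>2.\end{cases}$$

The case $k=2$ is the one that stochastic approximation usually needs. There, after an enlargement, unbiasedness excludes no set that can be estimated at the parametric rate.

**Corollary 1.** *For a law-invariant model $\mathcal U$, the following are equivalent.*

1. *$\tau_2(\mathcal U)<\infty$.*
2. *For every $\eta\in(0,1]$, some $\eta$-enlargement of $\mathcal U$ is $2$-estimable.*
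3. *Some $2$-estimable model contains $\mathcal U$.*
4. *There are possibly biased estimators $T_n$, using $n$ draws, with $\mathbb E|T_n-\Phi|=O(n^{-1/2})$ uniformly in $\mathcal S$, $p$ and $X$.*

For divergence balls the criterion can be read from the generator.

**Proposition 1.** *Let $f:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous and finite near $1$, with $f(1)=0$. For $k>1$ and any positive radius, the $f$-divergence ball has $\tau_k<\infty$ if and only if $\liminf_{x\to\infty}f(x)/x^k>0$.*

Thus $\chi^2$ lies exactly on the boundary of the class for $k=2$. No model containing a KL ball is $k$-estimable for any $k>1$.

### 3.2 Necessity of Enlargement and Adaptive Sampling

We say that $\mathcal U$ has a *corner* if there are $u_0\in(0,1)$ and $c_0>0$ such that, for all small $h>0$,
$$|g_{\mathcal U}(u_0+h)+g_{\mathcal U}(u_0-h)-2g_{\mathcal U}(u_0)|\ge c_0h.$$
Every nontrivial CVaR set and $\chi^2$ ball has a corner. So does every Cressie–Read ball $\{q:\sum q^a/p^{a-1}\le c\}$ with $a,c>1$ (Appendix A).

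**Theorem 2 (Cost of a small enlargement).**

*(a) A model with a corner is not $2$-estimable. Moreover, there is $c>0$, depending on the model and on $k$, such that for all small $\eta$, every estimator for an $\eta$-enlargement satisfies*
$$M^2\bar n\ge c\log(1/\eta)\quad(k=2),\qquad\quad M\bar n^\beta\ge c\,\eta^{-(1-2/k)}\quad(k>2).$$

*(b) There is a model with $q\le3p$ for all $q\in\mathcal U(p)$ such that, for $k=2$ and all small $\eta$, every estimator for an $\eta$-enlargement satisfies $M^2\bar n\ge c\log^2(1/\eta)$.*

Part (b) matches Theorem 1(c). Both parts use only two states whose nominal probabilities stay away from zero, so a lower bound on transition probabilities does not help.

The next result shows how far one can go with a sample size fixed in advance.

**Proposition 2.** *(a) If $\mathcal U$ has an unbiased estimator with $N\le2$ always, then $\Phi=\mathbb EX_1+\delta\,\mathbb E|X_1-X_2|$ for some $\delta\in[0,1/2]$. This is the two-draw DS set of [1].*

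*(b) If $\mathcal U$ is $2$-estimable with $N$ chosen independently of the draws, then $g_{\mathcal U}(u)=o(\sqrt u)$ as $u\to0$. In particular, $\mathcal U$ contains no $\chi^2$ ball.*

The table summarizes these results for common sets.

| Set | $k$-estimable for $1<k<2$ | $2$-estimable | $2$-estimable after enlargement |
|---|---|---|---|
| Double sampling | yes | yes | yes |
| CVaR | yes | no | yes |
| $\chi^2$ | yes | no | yes, only with adaptive $N$ |
| Cressie–Read of order $a$ | iff $k\le a$ | no | iff $a\ge2$ |
| KL | no | no | no |

## 4 Threshold Sampling

### 4.1 A Motivating Example

Consider $\Phi(F)=\int_0^1\sqrt{F(x)}\,dx$. Draw a threshold $\vartheta\sim\mathrm{Unif}[0,1]$ and a loss $X_1$. If $X_1\le\vartheta$, return $0$. Otherwise count the number $G$ of further draws until one exceeds $\vartheta$, and return $c_G=\prod_{i=1}^{G-1}(1+\frac1{2i})$.

Let $u=F(\vartheta)>0$. Since $\sum_{G\ge1}c_G(1-u)^{G-1}=u^{-3/2}$, the conditional mean is $\sqrt u$. Since $c_G^2\le2G$, the conditional second moment is at most $2$. The expected number of draws is $1+u\cdot u^{-1}=2$.

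The estimator investigates a rare event only after it has seen that event. To extend this idea, we must smooth the corners of a general $\Phi$ and handle the interaction between different thresholds.

### 4.2 The Smoothed Uncertainty Set

Fix $\eta\in(0,1]$. Let $\varepsilon=\frac13\log(1+\eta)$, $v_j=e^{-j\varepsilon}$ and $I_j=(v_{j+1},v_j]$ for $j\ge0$. Define
$$\varphi(t)=\frac1\varepsilon\int_0^\varepsilon\min\{te^y,1\}\,dy .$$
Let $\xi_0,\xi_1,\dots$ be independent $\mathrm{Unif}[0,1]$ variables, and set
$$a_j(F)=\int_0^1\Big[(1-\xi_j)\,\varphi\Big(\frac{F(x)}{v_{j+1}}\Big)+\xi_j\,\varphi\Big(\frac{F(x)}{v_{j+2}}\Big)\Big]dx,$$
$$\Phi^\xi(F)=\sup_{\mu\in\mathcal M}\sum_{j\ge0}\mu(I_j)\,a_j(F),\qquad\Phi_\eta(F)=\mathbb E_\xi\,\Phi^\xi(F).\tag{2}$$
The function $\varphi$ rounds the corner of $\min\{u/v,1\}$. The variables $\xi_j$ round the corners created by the supremum.

**Lemma 1.** *$\Phi_\eta$ is the worst-case loss of a law-invariant model $\mathcal U_\eta$, and $\mathcal U_\eta$ is an $\eta$-enlargement of $\mathcal U$.*

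### 4.3 The Empirical Robust Bellman Operator

Let $z_n(x)=\#\{i\le n:X_i>x\}$ and $F_n=z_n/n$. For $n=2,4,8,\dots$, split $X_1,\dots,X_n$ uniformly at random into two halves with tail functions $F_n'$ and $F_n''$. Define
$$\Delta_n=\hat\Phi(F_n)-\tfrac12\hat\Phi(F'_n)-\tfrac12\hat\Phi(F''_n).\tag{3}$$
Here $\hat\Phi=\Phi$ if $k<2$, $\hat\Phi=\Phi^\xi$ if $k=2$, and $\hat\Phi=\Phi_\eta$ if $k>2$. For $k=2$, one fresh draw of $\xi$ is shared by the three terms. For a divergence ball with $k<2$, the three terms are empirical DS operators in the sense of [1].

Set $\ell(0)=0$ and, for $z\ge1$,
$$\ell(z)=\begin{cases}z^{\beta-1/2},&k<2,\\ \min\{z^{\beta-1/2},\ \eta^{-3}z^{-1/(4k)}\},&k\ge2,\end{cases}$$
$$L=\sum_{i\ge0}\ \max_{2^i\le z<2^{i+1}}\ell(z),\qquad\omega_n=\frac1{6Ln}\int_0^1\ell(z_n(x))\,dx .$$

> **Algorithm 1: Threshold Sampling**
>
> **Initialize:** Draw $\vartheta\sim\mathrm{Unif}[0,1]$ and an independent integer $R\ge0$ with $\mathbb P(R\ge z)=\ell(z)/(6Lz)$ for $z\ge1$. Draw $X_1$, and set $n=1$ and $Y=X_1$.
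>
> **While** $X_1>\vartheta$ and $z_n(\vartheta)\le R$:
> 1. If $n\ge2$, add $\Delta_n/\omega_n$ to $Y$.
> 2. Draw $n$ more losses and double $n$.
>
> **Return:** $Y$

The law of $R$ exists because $\ell(z)/z$ decreases to zero and $L\ge\ell(1)=1$.

The probability of reaching level $n$ depends on the unknown $p$. Given the *unordered* sample, however, it equals the computable number $\omega_n$, so dividing by $\omega_n$ corrects for the stopping rule. The main technical step is that $\Delta_n$ is controlled by the same integral that defines $\omega_n$.

**Lemma 2 (Level bound).** *For every fixed $X_1,\dots,X_n$, with the norm taken over the split and $\xi$,*
$$\|\Delta_n\|_k\le C\tau\,n^{-\beta}\int_0^1\ell(z_n(x))\,dx .$$

**Theorem 3 (Threshold sampling).** *Suppose $\tau=\tau_k(\mathcal U)<\infty$. Algorithm 1 is unbiased for $\Phi$ if $k<2$ and for $\Phi_\eta$ if $k\ge2$. It satisfies $\mathbb EN\le2$ and $\|Y\|_k\le C\tau L$.*

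Summing geometric series gives $L\le C$ for $k<2$, $L\le C\log(2/\eta)$ for $k=2$, and $L\le C\eta^{-3}$ for $k>2$. With Lemma 1, this proves Theorem 1(b) and (c).

The algorithm uses only the sampled losses. For $k=2$, each supremum in (2) involves $O(\eta^{-1}\log n)$ distinct coefficients, because $a_j$ equals the sample maximum once $v_{j+1}\le1/n$.

## 5 Robust Critic

Fix a policy $\pi$ and features with $\|\psi(s)\|\le1$, and let $V_w(s)=\psi(s)^\top w$.

**Assumption 1.** The nominal chain under $\pi$ converges to its stationary distribution $\nu$ geometrically fast in total variation, uniformly in the initial state. Moreover, $\mathbb E_\nu[\psi\psi^\top]\succeq\lambda_{\min}I$ with $\lambda_{\min}>0$.

We insert Algorithm 1, with $k=2$, into the robust linear temporal difference method of [1]. At step $t$, draw $a_t\sim\pi(\cdot|s_t)$. Run Algorithm 1 on $p^\circ_{s_t,a_t}$ with loss $X=\frac12(1-V_{w_t}/\|w_t\|)$, or $X=0$ if $w_t=0$. Let $Y_t$ be its output and $s_{t+1}$ its first sampled successor. Then update
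$$w_{t+1}=w_t+\alpha_t\psi(s_t)\big[r(s_t,a_t)+\gamma\|w_t\|(1-2Y_t)-V_{w_t}(s_t)\big].\tag{4}$$

**Theorem 4 (Convergence of the robust critic).** *Let $\mathcal U$ be contained in the $\chi^2$ ball of radius $\delta$, and suppose $b:=\gamma\sqrt{(1+\eta)(1+\delta)}<1$. Under Assumption 1, the projected robust Bellman equation for $\mathcal U_\eta$ has a unique solution $w^\pi$. With $\alpha_t=2/((1-b)\lambda_{\min}(t+t_0))$ and $t_0$ large enough,*
$$\mathbb E\|w_t-w^\pi\|^2=O(1/t),$$
*using at most two draws per step in expectation. The constants depend only on $\gamma,\delta,\eta,\lambda_{\min},\|w_0\|$ and the mixing constants.*

Apart from the mixing constants and $\lambda_{\min}$, nothing in the bound depends on the size of the state space or on the smallest transition probability. The theorem also covers sets that violate the likelihood-ratio assumption of Tamar et al. [4], as $f$-divergence balls can [1, Proposition 3].

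## 6 Conclusion and Future Works

A single tail condition determines which law-invariant uncertainty sets have an unbiased empirical robust Bellman operator at a cost independent of the state space. The characterization is exact below the second moment. From the second moment on it holds up to an arbitrarily small enlargement, and that enlargement is necessary.

Several questions remain open. For the $\chi^2$ and CVaR sets specifically, the optimal $M^2\bar n$ lies between $\log(1/\eta)$ and $\log^2(1/\eta)$. For $k>2$ our exponents of $1/\eta$ do not match. We do not treat almost surely bounded estimators, or sets that use more than the sampled values, such as Wasserstein balls and the integral probability metric set of [1]. Theorem 4 still restricts the radius, although Theorems 1–3 do not. Finally, we count simulator draws rather than arithmetic operations, and we have not evaluated the estimator empirically.

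## A Discussions on Uncertainty Sets

**Proof of Proposition 1.** Let $\delta$ be the radius. Suppose $f(x)\ge cx^k$ for $x\ge x_0$, and let $u=p(A)>0$. Jensen's inequality and $f\ge0$ give $uf(q(A)/u)\le\delta$. Hence $q(A)\le\max\{x_0u,(\delta/c)^{1/k}u^\beta\}$, and $\tau_k<\infty$.

Conversely, suppose $f(x_i)/x_i^k\to0$ along $x_i\to\infty$. Choose $c\in(0,1)$ with $f\le\delta/2$ on $[1-c,1]$, and let $u_i=\min\{\delta/(2f(x_i)),\,c/x_i\}$. On two states, take $p(A)=u_i$ and $q(A)=x_iu_i$. The likelihood ratio off $A$ lies in $[1-c,1]$, so $q$ belongs to the ball. Finally, $q(A)/u_i^\beta=x_iu_i^{1/k}\to\infty$. ∎

**Corners.** For CVaR, $g_{\mathcal U}(u)=\min\{u/\alpha,1\}$, which has a corner at $\alpha$. For the Cressie–Read ball let $u_0=c^{-1/(a-1)}$. If $p(A)=u\ge u_0$, then $p$ conditioned on $A$ is admissible, so $g_{\mathcal U}(u)=1$. If $u<u_0$, Hölder's inequality gives $g_{\mathcal U}(u)\le(u/u_0)^{1-1/a}$. Thus $u_0$ is a corner. The $\chi^2$ ball is the case $a=2$, $c=1+\delta$.

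**Proof of Lemma 1.** We have $\Phi^\xi(F)=\sup_\mu\int_0^1g_{\mu,\xi}(F(x))\,dx$, where
$$g_{\mu,\xi}(u)=\sum_j\mu(I_j)\big[(1-\xi_j)\varphi(u/v_{j+1})+\xi_j\varphi(u/v_{j+2})\big].$$
Each $g_{\mu,\xi}$ is a distortion. By the converse part of Lemma 4, $\Phi_\eta$ is the worst-case loss of a law-invariant model $\mathcal U_\eta$.

Since $\min\{t,1\}\le\varphi(t)\le\min\{e^\varepsilon t,1\}$, every $v\in I_j$ satisfies
$$\min\{u/v,1\}\le\varphi(u/v_{j+1})\le\varphi(u/v_{j+2})\le\min\{e^{3\varepsilon}u/v,1\}.$$
Integrating against $\mu$ gives
$$g_\mu(u)\le g_{\mu,\xi}(u)\le g_\mu\big(\min\{(1+\eta)u,1\}\big)\le(1+\eta)g_\mu(u).\tag{5}$$
Therefore $\Phi(F)\le\Phi_\eta(F)\le\Phi(\min\{(1+\eta)F,1\})$.

The last argument is the tail function of $X$ under some $p'\le(1+\eta)p$. To construct $p'$, assign mass $(1+\eta)p$ to the states in decreasing order of $X$ until the total reaches one. Comparing support functions now gives the inclusions in Definition 2. ∎

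## B Threshold Sampling Analysis

### B.1 Proof of Lemma 2

Write $F=F_n$ and $z=z_n$. Let $K(x)$ count the losses above $x$ in the first half. The halves have tail functions $F(1\pm\zeta)$, where $\zeta=(2K-z)/z$, and $\zeta=0$ where $z=0$.

The count $K(x)$ is a sum of $z(x)$ draws without replacement from a $0/1$ population with mean $1/2$. Hoeffding's inequality [23, Section 6] gives $\mathbb P(|\zeta(x)|\ge h)\le2e^{-z(x)h^2/2}$. Hence
$$\|\zeta(x)\|_{2k}\le Cz(x)^{-1/2}.\tag{6}$$

If $k<2$, Lemma 5 gives $|\Delta_n|\le\tau\int F^\beta|\zeta|$. Minkowski's inequality and (6) finish the proof in this case. Assume now that $k\ge2$.

*Step 1: Localization.* Let $E=\{x:z(x)\ge1,\ \ell(z(x))<z(x)^{\beta-1/2}\}$. On $E$ we have $\ell(z)=\eta^{-3}z^{-1/(4k)}$. Put $\zeta^\circ=\zeta\,\mathbf 1_E\,\mathbf 1\{|\zeta|\le\frac12\}$.

Wherever $\zeta^\circ\ne\zeta$, we have $F(1\pm\zeta^\circ)=F$. By Lemma 5, replacing $\zeta$ with $\zeta^\circ$ therefore changes $\Delta_n$ by at most
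$$2\tau\int F^\beta|\zeta-\zeta^\circ|\le2\tau\int_{E^c}F^\beta|\zeta|+4\tau\int_EF^\beta\zeta^2 .$$
By (6), this has $k$-norm at most $C\tau n^{-\beta}\int\ell(z)$.

It remains to bound
$$Q=\big|\Phi^\xi(F(1+\zeta^\circ))+\Phi^\xi(F(1-\zeta^\circ))-2\Phi^\xi(F)\big| .$$
We need $\|Q\|_2$ when $k=2$, and $\|\mathbb E_\xi Q\|_k$ when $k>2$.

*Step 2: Linearizing the coordinates.* Let $y_j=nv_{j+1}$, $t_j(x)=z(x)/y_j$ and $\lambda(t)=t\varphi'(t)$. Define
$$D_j=\int[\varphi(e^\varepsilon t_j)-\varphi(t_j)],\qquad J_j=\int\mathbf 1\{t_j\le2\}\,t_j(\zeta^\circ)^2,\qquad\bar d_j=2\int\lambda(t_j)|\zeta^\circ| .$$
None of these depends on $\xi$. The variables $a_j(F)$ are independent, and $a_j(F)$ is uniform on an interval of length $D_j$.

Let $d_j=\int[(1-\xi_j)\lambda(t_j)+\xi_j\lambda(e^\varepsilon t_j)]\zeta^\circ$. Lemma 7(a) and (c) give
$$a_j(F(1\pm\zeta^\circ))=a_j(F)\pm d_j+e_j^\pm,\qquad|d_j|\le\bar d_j,\qquad|e_j^\pm|\le4J_j/\varepsilon.\tag{7}$$
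Lemma 7(b) and Cauchy–Schwarz give
$$\bar d_j^{\,2}\le16D_jJ_j/\varepsilon.\tag{8}$$
If $y_j<1/2$, then $J_j=0$. So only the finite set $\mathcal J=\{j:y_j\ge1/2\}$ contributes.

Let $|E_j|$ be the length of $E_j=\{x\in E:z(x)\le2y_j\}$. From (6) and Lemma 7(a),
$$\|J_j\|_k\le C|E_j|\,y_j^{-1},\qquad\|\bar d_j\|_k\le C|E_j|\,y_j^{-1/2}.\tag{9}$$

*Step 3: Smoothing the supremum.* The function $\Psi(a)=\sup_\mu\sum_j\mu(I_j)a_j$ is convex on bounded real sequences. Since $\mu(I_j)\le g_\mu(v_j)\le\tau v_j^\beta$, its slopes in coordinate $j$ lie in $[0,b_j]$, where $b_j=2\tau n^{-\beta}y_j^\beta$.

Choose weights $\theta_j\propto y_j^{-1/(2k)}$ on $\mathcal J$ with sum one. A geometric sum shows that $1/\theta_j\le C\varepsilon^{-1}y_j^{1/(2k)}$. With $a=a(F)$ and unit vectors $\mathbf e_j$, define
$$Q_j=\theta_j\Big[\Psi\big(a+\tfrac{\bar d_j}{\theta_j}\mathbf e_j\big)+\Psi\big(a-\tfrac{\bar d_j}{\theta_j}\mathbf e_j\big)-2\Psi(a)\Big].$$

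We have $a\pm d=\sum_j\theta_j(a\pm\frac{d_j}{\theta_j}\mathbf e_j)$. Second differences of a convex function are nonnegative and increase with the step. Hence $0\le\Psi(a+d)+\Psi(a-d)-2\Psi(a)\le\sum_jQ_j$. Together with (7),
$$Q\le\sum_{j\in\mathcal J}\big(Q_j+8b_jJ_j/\varepsilon\big).\tag{10}$$

Let $f$ be a convex function on $\mathbb R$ with slopes in $[0,b_j]$. Then
$$f(y+h)+f(y-h)-2f(y)=\int(h-|y-y'|)_+\,f''(dy'),$$
and the measure $f''$ has mass at most $b_j$. This expression is at most $b_jh$. Its average over $y$ in an interval of length $D_j$ is at most $b_jh^2/D_j$.

Apply these two bounds in coordinate $j$, conditioning on the other $\xi_i$. Using (8),
$$Q_j\le b_j\bar d_j,\qquad\mathbb E_\xi Q_j\le\frac{b_j\bar d_j^{\,2}}{\theta_jD_j}\le\frac{16\,b_jJ_j}{\varepsilon\theta_j}.\tag{11}$$
If $D_j=0$, then $\bar d_j=0$ by (8), so $Q_j=0$ and the final bound still holds.

*Step 4: Summation.* By (9) and (11),
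$$\|b_jJ_j\|_k\le C\tau n^{-\beta}|E_j|y_j^{-1/k},\qquad\|\mathbb E_\xi Q_j\|_k\le C\tau\varepsilon^{-2}n^{-\beta}|E_j|y_j^{-1/(2k)}.$$
For $k=2$ we also have
$$\|Q_j\|_2^2\le\|b_j\bar d_j\|_2\,\|\mathbb E_\xi Q_j\|_2\le C\tau^2\varepsilon^{-2}n^{-1}|E_j|^2y_j^{-1/4}.$$
Since $y_j\ge1/2$, the required norm of the $j$-th term in (10) is at most $C\tau\varepsilon^{-2}n^{-\beta}|E_j|y_j^{-1/(4k)}$ in both cases. Finally,
$$\sum_j|E_j|y_j^{-1/(4k)}=\int_E\ \sum_{j:\,y_j\ge z(x)/2}y_j^{-1/(4k)}\,dx\le\frac C\varepsilon\int_Ez^{-1/(4k)} .$$
Because $\varepsilon\ge\eta/5$, the total is at most $C\tau n^{-\beta}\int_E\ell(z)$. ∎

### B.2 Proof of Theorem 3

Sums over $n$ run over powers of two. The events $A_n=\{X_1>\vartheta,\ z_n(\vartheta)\le R\}$ decrease with $n$, and
$$N=1+\sum_{n\ge1}n\mathbf 1_{A_n},\qquad Y=X_1+\sum_{n\ge2}\mathbf 1_{A_n}\Delta_n/\omega_n .$$
Let $\mathcal G_n$ denote the multiset $\{X_1,\dots,X_n\}$. By exchangeability,
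$$\mathbb P(A_n\mid\mathcal G_n)=\int_0^1\frac{z_n(x)}n\,\mathbb P(R\ge z_n(x))\,dx=\omega_n.\tag{12}$$

*Number of draws.* By (12) and Lemma 6,
$$\mathbb EN=1+\frac1{6L}\int_0^1\sum_n\mathbb E\,\ell(z_n(x))\,dx\le2 .$$

*Moment.* Condition on all the losses, $\vartheta$ and $R$. On $A_n$, Lemma 2 gives $\|\Delta_n/\omega_n\|_k\le C\tau Ln^{1/k}$. The conditional $k$-norm of $\sum_n\mathbf 1_{A_n}|\Delta_n|/\omega_n$ is thus at most
$$C\tau L\sum_{n<N}n^{1/k}\le C\tau LN^{1/k}.$$
Taking $k$-th powers and using $\mathbb EN\le2$ gives $\|Y\|_k\le C\tau L$. It also allows us to take expectations term by term.

*Mean.* Let $\bar\Phi=\Phi$ if $k<2$, and $\bar\Phi=\Phi_\eta$ otherwise. The average of $\Delta_n$ over the split and $\xi$ is a function of $\mathcal G_n$. It vanishes when $\omega_n=0$, since all losses are then zero. By (12),
$$\mathbb E[\mathbf 1_{A_n}\Delta_n/\omega_n]=\mathbb E\Delta_n=\mathbb E\bar\Phi(F_n)-\mathbb E\bar\Phi(F_{n/2}).$$
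Since $\bar\Phi(F_1)=X_1$, the sum telescopes to $\mathbb EY=\lim_n\mathbb E\bar\Phi(F_n)$. The true tail function $F$ takes finitely many values, so Lemma 5 shows that this limit is $\bar\Phi(F)$. ∎

## C Lower Bound Analysis

Let $\mathbb P_u$ be the law of a run when $X\in\{0,1\}$ and $p(X=1)=u$. On two states the loss identifies the state. The lower bounds therefore also hold for estimators that observe states.

### C.1 Rare Events

**Proof of Theorem 1(a).** Couple the runs under $\mathbb P_0$ and $\mathbb P_u$ by using the same internal randomness. They agree unless a $1$ occurs among the draws requested by the $\mathbb P_0$ run. This has probability at most $u\bar n$. Since $\mathbb E_0Y=0$, Hölder's inequality gives
$$g_{\mathcal U}(u)\le\mathbb E_uY-\mathbb E_0Y\le2M(u\bar n)^\beta.\qquad∎$$

**Proof of Corollary 1.** Theorem 1 gives $1\Rightarrow2\Rightarrow3\Rightarrow1$.

For $1\Rightarrow4$, take $T_n=\Phi(F_n)$. Lemma 5 and $\mathbb E|F_n-F|\le\sqrt{F/n}$ bound the error by $\tau_2/\sqrt n$.

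For $4\Rightarrow1$, suppose the error is at most $c/\sqrt n$. Given $u\le1/2$, let $n=\lfloor1/(2u)\rfloor\ge1/(4u)$. Under $\mathbb P_u$, all $n$ draws are zero with probability at least $1/2$. Hence
$$g_{\mathcal U}(u)\le\mathbb E_0|T_n|+\mathbb E_0|T_n-g_{\mathcal U}(u)|\le3c/\sqrt n\le6c\sqrt u.\qquad∎$$

**Proof of Proposition 2.** (a) Averaging over the internal randomness and symmetrizing gives $\Phi=\mathbb EH(X_1,X_2)$ for a symmetric function $H$. Point masses give $H(x,x)=x$. The uniform law on $x<y$ gives
$$x+(y-x)g_{\mathcal U}(\tfrac12)=\tfrac14(x+y)+\tfrac12H(x,y).$$
Thus $H(x,y)=\frac12(x+y)+\delta|x-y|$ with $\delta=2g_{\mathcal U}(\frac12)-1$. It follows that $g_{\mathcal U}(u)=u+2\delta u(1-u)$. The bounds $u\le g_{\mathcal U}(u)\le1$ force $\delta\in[0,\frac12]$.

(b) Fix $n_0$. The function $u\mapsto\mathbb E_u[Y\mathbf 1\{N\le n_0\}]$ is a polynomial, so it changes by $O(u)$ between $0$ and $u$. In the coupling above, both runs have the same $N$. The probability that they differ and $N>n_0$ is at most $u\,\mathbb E[N\mathbf 1\{N>n_0\}]$. Therefore
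$$\limsup_{u\to0}g_{\mathcal U}(u)/\sqrt u\le2M\big(\mathbb E[N\mathbf 1\{N>n_0\}]\big)^{1/2},$$
which tends to zero as $n_0\to\infty$. A $\chi^2$ ball has $g_{\mathcal U}(u)=u+\sqrt{\delta u(1-u)}$ for small $u$. ∎

### C.2 Second Differences

For a binary string of length $N$, let $K_j$ be the number of ones among its first $j$ entries. Define
$$W_v=\max_{j\le N}|K_j-jv|+\sqrt N .$$
Doob's $L^2$ inequality and Wald's second identity give $\mathbb E_vW_v^2\le4\bar n$. Let $G(u)=\mathbb E_uY$ and $\nabla_h^2G(u)=G(u+h)+G(u-h)-2G(u)$.

**Lemma 3.** *Let $u-h$, $u$ and $u+h$ lie in a fixed compact interval $I\subset(0,1)$, and let $k\ge2$. With $C$ depending on $I$ and $k$,*
$$|\nabla^2_hG(u)|\le C\sum_{v\in\{u-h,u,u+h\}}\mathbb E_v\big[|Y|\min\{1,hW_v\}^2\big],\tag{13}$$
$$|\nabla^2_hG(u)|\le CM\big(\mathbb E_u\min\{1,hW_u\}^{2/\beta}\big)^\beta.\tag{14}$$

*Proof.* A string has likelihood $\Lambda(y)=y^{K_N}(1-y)^{N-K_N}$. Given the internal randomness, $G(y)$ is obtained by summing $Y\Lambda(y)$ over the strings at which the estimator stops.

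Suppose $hW_v\le1$ for one of the three points $v$. For $y\in[u-h,u+h]$ we then have $|K_N-Ny|\le W_v+2hN\le3W_v$. Hence $|(\log\Lambda)'(y)|\le CW_v$ and $|(\log\Lambda)''(y)|\le CN\le CW_v^2$. It follows that
$$\Lambda(y)\le C\Lambda(v),\qquad|\nabla_h^2\Lambda(u)|\le Ch^2W_v^2\Lambda(v).\tag{15}$$
If instead $hW_v>1$ at all three points, use $|\nabla_h^2\Lambda(u)|\le2\sum_v\Lambda(v)$. Multiplying by $|Y|$ and summing proves (13).

For (14), let $B=\{hW_u>1\}$. By (15) and Hölder's inequality, the strings outside $B$ contribute at most the right side of (14). The strings in $B$ contribute at most $2M\sum_v\mathbb P_v(B)^\beta$.

On $B$, consider the shortest prefix with $hW_u>1$. By (15), the likelihood ratio $\Lambda(v)/\Lambda(u)$ is at most $C$ one draw earlier. The last draw changes it by a bounded factor. Changing measure at this prefix gives $\mathbb P_v(B)\le C\,\mathbb P_u(B)$, which proves (14). ∎

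### C.3 Proof of Theorem 2

For an estimator of an $\eta$-enlargement, Definition 2 and concavity of the $g_\mu$ give
$$g_{\mathcal U}(u)\le G(u)\le g_{\mathcal U}(\min\{(1+\eta)u,1\})\le g_{\mathcal U}(u)+\eta .$$
Hence $|\nabla_h^2G|\ge|\nabla_h^2g_{\mathcal U}|-4\eta$. Put $h_i=10^{-i}$ for $i\ge1$. Splitting geometric sums at $h_iW=1$ gives
$$\sum_ih_i^{-1}\min\{1,h_iW\}^2\le CW,\qquad\sum_ih_i^{-2}\min\{1,h_iW\}^4\le CW^2.\tag{16}$$

**Part (a).** At a corner, $|\nabla_h^2G(u_0)|\ge c_0h/2$ for all small $h\ge8\eta/c_0$. For $k=2$, (14) and (16) yield
$$\sum_{i\ \mathrm{large}}\big(\nabla^2_{h_i}G(u_0)/h_i\big)^2\le CM^2\,\mathbb E_{u_0}W_{u_0}^2\le CM^2\bar n .$$
At least $c\log(1/\eta)$ terms are at least $c_0^2/4$. If $\eta=0$, infinitely many are, so $\mathcal U$ itself is not $2$-estimable.

For $k>2$, we have $2/\beta\ge2$, so (14) gives $c_0h/2\le CM(h^2\bar n)^\beta$. Taking $h=8\eta/c_0$ gives the claim.

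**Part (b).** Let $\mathcal K\subset[\frac14,\frac12]$ consist of the points $u=\frac38+\sum_i\sigma_ih_i$ with digits $\sigma_i\in\{-1,0,1\}$. On $\mathcal K$ define
$$e(u)=\tfrac14+\tfrac1{10}\sum_i|\sigma_i|h_i .$$
If two points first differ in digit $i$, they are at least $\frac79h_i$ apart, and their values of $e$ differ by at most $\frac19h_i$. So $e$ is $\frac17$-Lipschitz. Since $e\ge\frac14$, it follows that $e(u)/u$ decreases and $e(u)/(1-u)$ increases on $\mathcal K$.

For $v\in\mathcal K$, let
$$g_v(u)=u+e(v)\min\Big\{\frac uv,\frac{1-u}{1-v}\Big\}.$$
This is a distortion with slopes at most $3$. Let $\mathcal U$ be the model with $\Phi(F)=\sup_{v\in\mathcal K}\int g_v(F)$. Then $q\le3p$ throughout $\mathcal U(p)$. The two monotonicity properties give $g_{\mathcal U}(u)=u+e(u)$ on $\mathcal K$.

If digit $i$ of $u$ is zero, then $u\pm h_i\in\mathcal K$ and $\nabla_{h_i}^2g_{\mathcal U}(u)=h_i/5$. Hence $|\nabla^2_{h_i}G(u)|\ge h_i/10$ whenever $h_i\ge40\eta$.

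Let $U\in\mathcal K$ have independent uniform digits. Averaging (13) over the digits other than $i$ gives
$$\tfrac1{10}\le3C\,\mathbb E\,\mathbb E_U\big[|Y|\,h_i^{-1}\min\{1,h_iW_U\}^2\big].$$
The distribution on the right is the same for every $i$. Summing over the $i$ with $h_i\ge40\eta$ and using (16),
$$c\log(1/\eta)\le C\,\mathbb E\,\mathbb E_U[|Y|W_U]\le CM\sqrt{\bar n}.\qquad∎$$

## D Robust Critic Analysis

Here constants may depend on the parameters listed in Theorem 4, and $\mathcal T^\pi$ is the operator of $\mathcal U_\eta$.

*Contraction.* Every $q\in\mathcal U_\eta(p)$ has $\sum q^2/p\le(1+\eta)(1+\delta)$. By Cauchy–Schwarz, $(q^\top f)^2\le(1+\eta)(1+\delta)\,p^\top f^2$ for all $f$. Taking $f$ to be an indicator shows that $\tau_2(\mathcal U)\le\sqrt{2(1+\delta)}$. Taking $f=V-V'$, and using Jensen's inequality and stationarity, gives
$$\|\mathcal T^\pi V-\mathcal T^\pi V'\|_\nu\le b\|V-V'\|_\nu .$$
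The projected operator is thus a contraction, with a unique fixed point $V_{w^\pi}$.

Let $h(w,s)=\psi(s)(\mathcal T^\pi V_w-V_w)(s)$, $\bar h(w)=\mathbb E_\nu h(w,s)$ and $c=(1-b)\lambda_{\min}$. Then $\bar h(w^\pi)=0$, and the contraction gives
$$\langle w-w^\pi,\bar h(w)\rangle\le-c\|w-w^\pi\|^2.\tag{17}$$
Taking $w=0$ shows that $\|w^\pi\|\le1/c$.

*One step.* Write $e_t=w_t-w^\pi$, and let $\mathbb E_t$ condition on the history up to $(w_t,s_t)$. By Theorem 3,
$$\mathbb E_t[w_{t+1}-w_t]=\alpha_th(w_t,s_t),\qquad\mathbb E_t\|w_{t+1}-w_t\|^2\le C\alpha_t^2(1+\|e_t\|^2).$$

*Markovian noise.* Let $P$ be the nominal state kernel under $\pi$. Define
$$\hat h(w,\cdot)=\sum_{j\ge0}\big(P^jh(w,\cdot)-\bar h(w)\big),\qquad H(w,s)=\langle w-w^\pi,\hat h(w,s)\rangle .$$
The map $h(\cdot,s)$ is $2$-Lipschitz and $\|h(0,s)\|\le1$. By mixing, $\hat h(\cdot,s)$ is $C$-Lipschitz and $\|\hat h(0,s)\|\le C$. Also $\hat h-P\hat h=h-\bar h$. Consequently $|H(w,s)|\le C(1+\|w-w^\pi\|^2)$ and
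$$|H(w',s)-H(w,s)|\le C\big(1+\|w-w^\pi\|+\|w'-w\|\big)\|w'-w\| .$$

Set $Z_t=\|e_t\|^2+2\alpha_tH(w_t,s_t)$. These bounds, $s_{t+1}\sim P(s_t,\cdot)$ and $\alpha_t-\alpha_{t+1}\le\alpha_t^2$ give the first inequality below. The second follows from (17).
$$\mathbb E_tZ_{t+1}\le Z_t+2\alpha_t\langle e_t,\bar h(w_t)\rangle+C\alpha_t^2(1+\|e_t\|^2)\le(1-2c\alpha_t)Z_t+C\alpha_t^2(1+\|e_t\|^2).$$

For large $t_0$ we have $1+\|e_t\|^2\le2(1+Z_t)$. After increasing $t_0$ again, $x_t=\max\{\mathbb EZ_t,0\}$ satisfies
$$x_{t+1}\le\Big(1-\frac2{t+t_0}\Big)x_t+\frac C{(t+t_0)^2}.$$
Induction gives $x_t=O(1/t)$. Hence $\mathbb E\|e_t\|^2\le x_t+C\alpha_t(1+x_t)=O(1/t)$. ∎

## E Supporting Lemmas

**Lemma 4 (Kusuoka representation [15, 16, 17]).** *Every monotone, sublinear, translation-equivariant and law-invariant functional on $L^\infty[0,1]$ has the form (1) on $[0,1]$-valued variables. Conversely, for a distortion $g$, the integral $\int_0^1g(F(x))\,dx$ is the maximum of $q^\top X$ over $\{q\in\Delta_{\mathcal S}:q(A)\le g(p(A))\text{ for all }A\}$.*

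A law-invariant model defines such a functional on simple random variables, because any two of them are functions on a common finite partition. It extends to $L^\infty$ by uniform approximation. In the converse direction, suprema and averages of support functions of subsets of $\Delta_{\mathcal S}$ are again support functions of compact convex subsets of $\Delta_{\mathcal S}$.

**Lemma 5.** *If $F'=0$ wherever $F=0$, then*
$$|\Phi(F')-\Phi(F)|\le\tau\int_{F>0}F^{\beta-1}|F'-F| .$$
*The same holds for $\Phi^\xi$ and $\Phi_\eta$ with $2\tau$ in place of $\tau$.*

*Proof.* For a distortion $g$ and $u>0$, every chord with endpoint $u$ has slope in $[0,g(u)/u]$. Apply this with $g_\mu(u)\le\tau u^\beta$, or with $g_{\mu,\xi}(u)\le2\tau u^\beta$ from (5). ∎

**Lemma 6.** *If $z_n\sim\mathrm{Bin}(n,u)$, then $\sum_{n\in\{1,2,4,\dots\}}\mathbb P(2^i\le z_n<2^{i+1})\le6$ for every $i\ge0$.*

*Proof.* By Markov's inequality, the terms with $nu\le2^i$ sum to at most $2$. By Chebyshev's inequality, each term with $nu\ge2^{i+2}$ is at most $4/(nu)$, and these sum to at most $2$. At most two terms remain. ∎

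**Lemma 7.** *Let $\lambda(t)=t\varphi'(t)$. For $t\ge0$ and $|\zeta|\le\frac12$:*

*(a) $0\le\lambda(t)\le2t\,\mathbf 1\{t<1\}$ and $\lambda(e^\varepsilon t)\le2\lambda(t)$;*

*(b) $\lambda(t)^2\le\frac{4t}\varepsilon\,[\varphi(e^\varepsilon t)-\varphi(t)]$;*

*(c) $|\varphi(t(1+\zeta))-\varphi(t)-\lambda(t)\zeta|\le\frac2\varepsilon\,t\zeta^2\,\mathbf 1\{t\le2\}$.*

*Proof.* Differentiation gives $\lambda(t)=\varepsilon^{-1}\min\{(e^\varepsilon-1)t,\ (1-t)_+\}$. Part (a) follows from $e^\varepsilon\le2^{1/3}$ and the concavity of $\varphi$.

For (b), let $t>0$. We have $\lambda(te^y)\ge\lambda(t)-2ty/\varepsilon$ for $y\in[0,\varepsilon]$. By (a), $y^*=\varepsilon\lambda(t)/(2t)\le\varepsilon$. Hence
$$\varphi(e^\varepsilon t)-\varphi(t)=\int_0^\varepsilon\lambda(te^y)\,dy\ge\tfrac12\lambda(t)y^*=\frac{\varepsilon\lambda(t)^2}{4t}.$$

For (c), $\varphi'$ is Lipschitz with constant $e^{2\varepsilon}/\varepsilon\le2/\varepsilon$, so the remainder is at most $t^2\zeta^2/\varepsilon$. It vanishes for $t>2$, since $\varphi=1$ on $[1,\infty)$. ∎

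## F More Related Works

**Estimators of the robust Bellman operator.** The closest work is Zhou et al. [1], which makes unbiased estimation a design requirement for uncertainty sets. The DS functional also appears as the batch surrogate of Levy et al. [12] and as the mini-batch risk form of Dentcheva and Ruszczyński [13]. These works construct estimable functionals, whereas Theorem 1 determines which functionals are estimable.

The multilevel estimators of [7–12] choose their level independently of the draws. By Proposition 2(b), no such estimator can be unbiased, with uniformly bounded variance and expected cost, for a set containing a $\chi^2$ ball.

Mandal et al. [14] treat $\chi^2$ balls from a single trajectory and at every discount factor, by learning dual and scale functions in additional function classes. Their result and Theorem 4 are not comparable: we resample successors and restrict the radius, but need no additional function class.

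**Sequential estimation.** That a fixed sample size yields a polynomial functional goes back to Halmos [21]. The example in Section 4.1 uses inverse binomial sampling [19]. Wolfowitz [20] proved the sequential Cramér–Rao bound, and Nacu and Peres [24] related the smoothness of a function to the running time of its Bernoulli factories. Lemma 3 is a second-order, multiscale inequality in this tradition.

**Techniques.** Telescoping half-sample differences comes from Blanchet and Glynn [5], and randomized truncation from work such as [6]. Data-dependent sample sizes are used in nested simulation by Giles and Haji-Ali [26]. Our weights $\omega_n$ combine inverse-probability weighting [22] with the path counting of Girshick, Mosteller and Savage [18].

Smoothing by random perturbation is standard [25]. The perturbation in (2) is chosen so that it yields a valid uncertainty set and satisfies Lemma 2 uniformly over events of every nominal probability. The proof of Theorem 4 follows the critic analysis of [1], with the Poisson equation method of [27].
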